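# How Far Is the Mean-Field Fit from the Exact Thurstone-Mosteller Posterior?

Claude

*Autonomous unpublished manuscript*

## Abstract

With a standard Gaussian prior, the Thurstone-Mosteller model has a unified skew-normal posterior, which is often replaced in practice by a mean-field fit. We ask how far the fitted scores can be from the exact posterior when nothing is assumed about the comparison graph or the outcomes. We prove that the posterior, recentred at the fit, is stochastically majorized by the prior. For $N$ items, every fitted score is therefore within $\sqrt{2\log N}$ of its posterior mean, and this bound is sharp up to an additive $o(1)$. In general probit regression the error can be of order $\sqrt N$. The fitted ranking has no such guarantee: with $O(N)$ comparisons it can misorder almost every pair while the exact posterior orders almost every pair correctly. However, majorization lets us turn the fit into a high-accuracy posterior sample in nearly linear time. This gives a sampler that runs in time $(N+T)^{1+o(1)}$ on every data set of $T$ comparisons, with no warm start and no dependence on the degrees or on the range of the scores.

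**Keywords:** Thurstone-Mosteller model, unified skew-normal distribution, mean-field variational inference, majorization, posterior sampling.

## 1 Introduction

Bayesian ranking from pairwise comparisons requires posterior probabilities that one item is better than another. Author One et al. compute them under the Thurstone-Mosteller (TM) model from the unified skew-normal (SUN) posterior of Durante [2019]. The formulas involve Gaussian integrals whose dimension is the number of comparisons. For larger problems, including all their real data sets, they use a mean-field approximation instead.

Their justification of this replacement is asymptotic in the number of comparisons. Active ranking, however, produces sparse and irregular comparison graphs, on which some items have been observed only a few times. How far can a mean-field score be from the exact one on such data? For probit models in general, it can be very far.

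**Example 1.** *Consider probit regression with prior $\mathcal N(0,I_N)$ and $N$ positive responses. Let the design rows be an orthonormal basis $v_1,\dots,v_N$ with $\sum_t v_t=\sqrt N e_1$. The variables $v_t^\top\theta$ are independent under the posterior, with density $2\phi\Phi$. This density has mean $0.564\ldots$ and mode $0.506\ldots$, and the mean-field mean is the mode. The error in the first coordinate is therefore about $0.058\sqrt N$.*

The order $\sqrt N$ is also the upper bound supplied by strong log-concavity. We show that the answer changes completely when each design row compares two items.

**Contributions.** For $N$ items and $T$ comparisons, we prove the following.

- The deviation of a posterior draw from the mean-field fit is stochastically majorized by a prior draw (Theorem 1).
- The largest possible error of a mean-field score is $\sqrt{2\log N}-o(1)$ (Theorem 2).
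- The mean-field ranking can be almost the reverse of the Bayes ranking, even when the latter is almost certainly right (Theorem 3).
- Given the fit, a posterior sample costs nearly linear time (Theorem 4). The fit itself can be computed in almost linear time (Proposition 1).

**Organization.** Section 2 discusses earlier work. Section 3 compares the fit with the posterior, Section 4 gives the sampler, and Section 5 concludes. Proofs are in Appendix A and computational details in Appendix B.

## 2 Related Work

**Mean-Field Fits and Posterior Modes.** In probit models the mean-field mean is the posterior mode (Armagan and Zaretzki [2011]). Fasano et al. [2022] show that it can be a poor approximation in high dimensions. Laplace expansions describe the gap between mean and mode when the sample is large relative to the dimension (Katsevich [2023]). For comparison data, Yang and Ma [2026] bound the entrywise error of point estimators under random outcomes, and Fageot et al. [2023] study the stability of the mode. Hargé [2004] proves a convex-order comparison between a Gaussian measure and its log-concave tilts. His inequality is centred at the mean, so it does not locate the mean.

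**In This Paper,** the comparison is centred at the mode and holds for all outcomes. The proof combines the generator method of Barbour [1990] with the preservation of Schur-convexity under convolution (Marshall and Olkin [1974]). The sign condition behind it is familiar from the completely accretive operators of Bénilan and Crandall [1991].

**Sampling Probit Posteriors.** The sampler of Albert and Chib [1993] has been analysed by Lee and Zhang [2024] and by Ascolani and Zanella [2025]. For a design matrix $X$ and our prior, the latter bound its mixing time by $2+\lambda_{\max}(X^\top X)$ times a logarithm, and show that this dependence is nearly tight. For comparisons, this eigenvalue has the order of the maximum degree, so the resulting time bound can be quadratic in $T$.

Accelerated samplers (Chen et al. [2026]; see also Accelerated Gibbs [2027]) reduce the dependence on the condition number, but even its square root can be of order $\sqrt T$. OpenAI [2026] obtains a subpolynomial number of queries for well-conditioned targets, with unrestricted computation between queries.

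**By Comparison,** our bound is on total running time and is almost linear for every data set. We use the proximal sampler (Lee et al. [2021], Chen et al. [2022a]), Gaussian sampling by perturbed linear systems (Papandreou and Yuille [2010]), and almost-linear-time flow algorithms (Chen et al. [2022b], van den Brand et al. [2023]). Our augmentation randomly switches off likelihood factors, as Maclaurin and Adams [2014] do. Our optimization steps use the stability of Hessians on small boxes, as in Cohen et al. [2017].

## 3 The Exact Posterior around the Mean-Field Fit

### 3.1 Basic Setup

There are $N\ge2$ items and $T\ge1$ comparisons. In comparison $t$, item $i_t$ beats item $j_t$. Repetitions are allowed, and the pairs may be chosen adaptively. Put
$$d_t=(e_{i_t}-e_{j_t})/\sqrt2,\qquad V=-\log\Phi,\qquad R=\phi/\Phi=-V'.$$
Under the prior $\mathcal N(0,I_N)$, the SUN posterior is
$$p(\theta)\propto e^{-U(\theta)},\qquad U(\theta)=\tfrac12|\theta|^2+\sum_{t=1}^T V(d_t^\top\theta), \tag{1}$$
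where $|\cdot|$ is the Euclidean norm. We write $\mu$ for its mean.

The fixed-point equation of the mean-field iteration (Algorithm 5 of Author One et al.) simplifies to $\theta=\sum_t R(d_t^\top\theta)d_t$, which is $\nabla U(\theta)=0$. We call its unique solution $\hat\theta$ the *mean-field fit*. The *mean-field ranking* sorts $\hat\theta$.

Throughout, $\xi$ denotes a standard Gaussian vector, and $C,c$ denote positive absolute constants.

### 3.2 Majorization by the Prior

A function $F$ is *Schur-convex* if $F(Sx)\le F(x)$ for every $x$ and every doubly stochastic matrix $S$. Every permutation-invariant convex function has this property. Our first theorem applies to (1), and equally to the Bradley-Terry likelihood.

**Theorem 1.** *Let $\lambda>0$ and $a\in\mathbb R^N$. Let $V_1,\dots,V_T$ be convex $C^1$ functions whose derivatives grow at most polynomially. Suppose that $\theta$ has density proportional to*
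$$\exp\Big(-\frac\lambda2|\theta-a|^2-\sum_tV_t(\theta_{i_t}-\theta_{j_t})\Big),$$
*and let $\hat\theta$ be its mode. Then, for every bounded measurable Schur-convex $F$,*
$$\mathbb E\,F\big(\sqrt\lambda(\theta-\hat\theta)\big)\le \mathbb E\,F(\xi).$$

The proof is in A.2. Applying the theorem to the indicator of the complement of a convex set gives the following.

**Corollary 1.** *For every permutation-invariant convex Borel set $K$,*
$$\Pr\big(\sqrt\lambda(\theta-\hat\theta)\in K\big)\ge\Pr(\xi\in K).$$
*In particular,*
$$\Pr\big(\|\theta-\hat\theta\|_\infty>s\big)\le 2Ne^{-\lambda s^2/2}. \tag{2}$$

Thus a prior credible region of this kind remains valid for the exact posterior after translation by $\hat\theta$. For example, let $q$ be the $(1-\alpha)$-quantile of $\max_i\xi_i-\min_i\xi_i$. With posterior probability at least $1-\alpha$, all pairs with $\hat\theta_i-\hat\theta_j>q$ are correctly ordered at once.

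### 3.3 The Worst-Case Error of a Score

**Theorem 2.** *For every data set,*
$$\|\mu-\hat\theta\|_\infty\le \mathbb E\max_{i\le N}\xi_i\le\sqrt{2\log N}.$$
*Conversely, there are TM data sets on $N$ items for which*
$$\|\mu-\hat\theta\|_\infty\ge\sqrt{2\log N}-O\Big(\frac{\log\log N}{\sqrt{\log N}}\Big).$$

The proof is in A.3. In the extremal example, one item beats each of the others many times. The fit places all the losers near zero. Under the posterior they fluctuate, and the winner must stay ahead of the best of them.

### 3.4 Reversal of the Ranking

Following Author One et al., let $\tau(\pi,\pi^*)\in[0,1]$ be the fraction of pairs on which a ranking $\pi$ agrees with the ranking $\pi^*$ induced by $\theta$. A uniformly random ranking has expected value $1/2$.

**Theorem 3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For all large $N$, some data set with a connected comparison graph and $T\le C_\varepsilon N$ satisfies*
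$$\mathbb E_p\,\tau(\hat\pi,\pi^*)\le\varepsilon\qquad\text{and}\qquad\max_\pi\mathbb E_p\,\tau(\pi,\pi^*)\ge1-\varepsilon,$$
*where $\hat\pi$ is the mean-field ranking with arbitrary tie-breaking.*

The proof is in A.4. We construct a small group of opponents that raises an item's posterior score but lowers its fitted score. Different numbers of these groups then order blocks of items in opposite directions.

## 4 From the Mean-Field Fit to Posterior Samples

Theorem 3 gives a reason to sample the exact posterior, and Theorem 1 tells us where its mass lies. We count real arithmetic operations, comparisons, rounding, evaluations of elementary functions and of $\Phi$, and uniform or Gaussian draws at unit cost.

**Theorem 4.** *Given a data set, $\varepsilon\in(0,1/2)$, and a vector $\theta^\circ$ with $\|\theta^\circ-\hat\theta\|_\infty\le1$, one can generate a sample within total variation distance $\varepsilon$ of $p$ in expected time*
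$$(N+T)\log^{O(1)}\big((N+T)/\varepsilon\big).$$

**Proposition 1.** *Such a vector $\theta^\circ$ can be computed from the data in expected time $(N+T)^{1+o(1)}$.*

The proofs are in A.7 and B.3. The preprocessing is needed only once. By Hoeffding's inequality, $O(\eta^{-2}\log N)$ independent samples of accuracy $\eta/2$ then estimate all the probabilities $\Pr(\theta_i>\theta_j)$ to within $\eta$, with high probability.

### 4.1 Reduction to a Small Box

We need the following regularity of the link, proved in A.1.

**Lemma 1.** *We have $0<V''<1$ and $\inf_{x\le0}V''(x)>0$. If $L\ge C\sqrt{\log(2T)}$, then $|V'''|\le L(V''+1/T)$.*

Put $n=(N+T)/\varepsilon$ and $\ell=\log n$. By decreasing $\varepsilon$, we may assume that $n$ exceeds any given constant. For a small absolute constant $c_0$, set
$$L=C\sqrt\ell,\qquad h=\frac{c_0}L,\qquad r=\frac h{16},\qquad \sigma=\frac h{8\sqrt\ell},\qquad \lambda=1+\kappa=\frac{12\ell}{r^2}.$$
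In particular $\sigma\le1/2$, and both $\kappa$ and $\sigma^{-2}$ are of order $\ell^2$. Let
$$p_y(\theta)\propto p(\theta)e^{-\kappa|\theta-y|^2/2},$$
and let $M_\kappa(y)$ be its mode.

The proximal sampler reduces sampling $p$ to sampling $O(\ell^3)$ of the distributions $p_y$. By (2), each $p_y$ is concentrated in a box of radius $r$ around its mode. The next lemma, proved in B.1, locates that box.

**Lemma 2.** *We have $\|M_\kappa(y)-\hat\theta\|_\infty\le\|y-\hat\theta\|_\infty$. Given a bound $D=\ell^{O(1)}$ on the right-hand side, a vector $m$ with $\|m-M_\kappa(y)\|_\infty\le r$ can be computed in expected time $(N+T)\ell^{O(1)}$.*

### 4.2 Sampling in the Box

Fix such $y$ and $m$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and put $W(z)=V(z/\sqrt{1-\sigma^2})$. Then
$$\Phi(x)=\int\phi_\sigma(z-x)e^{-W(z)}dz. \tag{3}$$
For each $t$, find by bisection a point $z_t$ with $|z_t+\sigma^2W'(z_t)-d_t^\top m|\le r$. Let $q_t$ be the quadratic Taylor polynomial of $W$ at $z_t$. Fix a smooth cutoff $\chi$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Define
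$$\omega_t=W''(z_t)+\frac1T,\qquad \alpha_t=\frac{\omega_t}6,\qquad \rho_t(z)=(W-q_t)(z)\,\chi\Big(\frac{z-z_t}h\Big).$$

Lemma 1 gives $|W'''|\le2L(W''+1/T)$. Hence $|W'''|\le CL\omega_t$ on $[z_t-2h,z_t+2h]$. Taylor's theorem now gives $|\rho_t|\le CLh^3\omega_t$ and $|\rho_t''|\le CLh\,\omega_t$. Since $\omega_t\le7/3$, we can fix $c_0$ so that
$$|\rho_t''|\le\omega_t/2,\qquad |e^{-\rho_t}-1|\le\alpha_t<1/2. \tag{4}$$

Let $\tilde p$ be obtained from $p_y$ by replacing the $t$-th factor $\Phi$ with
$$\Psi_t(x)=\int\phi_\sigma(z-x)e^{-q_t(z)-\rho_t(z)}dz, \tag{5}$$
and put $H=\lambda I+\sum_t\omega_td_td_t^\top$.

**Lemma 3.** *Everywhere on $\mathbb R^N$,*
$$H/3\preceq-\nabla^2\log\tilde p\preceq(\lambda+T/\sigma^2)I.$$
*Moreover, $\|\tilde p-p_y\|_{\rm TV}=O(n^{-2})$.*

The proof is in A.5. To sample $\tilde p$, write
$$\phi_\sigma(z-x)e^{-q_t(z)}=G_t(x)\gamma_{t,x}(z),$$
where $\gamma_{t,x}$ is a Gaussian probability density and $-\log G_t$ is a convex quadratic. With $g_t=e^{-\rho_t}-1+\alpha_t\in[0,2\alpha_t]$, we have
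$$\Psi_t(x)=G_t(x)\Big[1-\alpha_t+\int g_t(z)\gamma_{t,x}(z)\,dz\Big].$$
Introduce a latent variable $\zeta_t\in\{*\}\cup\mathbb R$ with conditional law
$$P_{t,x}\ \propto\ (1-\alpha_t)\delta_*+g_t(z)\gamma_{t,x}(z)\,dz,\qquad x=d_t^\top\theta. \tag{6}$$
Given $\zeta_t=*$, comparison $t$ contributes the factor $G_t(d_t^\top\theta)$. Given $\zeta_t=z$, it contributes $\phi_\sigma(z-d_t^\top\theta)$. Both factors are Gaussian in $\theta$.

A *sweep* first draws $v\sim\mathcal N(\theta,\frac{\sigma^2}2H^{-1})$ and all the $\zeta_t$, independently given $\theta$. It then redraws $\theta$ from its Gaussian conditional law given $(v,\zeta)$.

**Lemma 4.** *If a sweep maps the law $\nu$ to $\nu'$, then*
$$\mathrm{KL}(\nu'\|\tilde p)\le(1-\sigma^2/10)\,\mathrm{KL}(\nu\|\tilde p).$$

The proof is in A.6. The complete procedure is as follows.

---
**Algorithm 1** Posterior Sampling from the Mean-Field Fit

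**Input** The data, $\theta^\circ$ and $\varepsilon$.
**Output** A sample $\theta$.

1. Draw $\theta\sim\mathcal N(\theta^\circ,I)$.
2. Repeat $\lceil C\kappa\ell\rceil$ times:
   - Draw $y\sim\mathcal N(\theta,I/\kappa)$.
   - Compute $m$ by Lemma 2 and construct $\tilde p$.
   - Draw $\theta\sim\mathcal N(m,I)$ and apply $\lceil C\ell/\sigma^2\rceil$ sweeps.
3. Return $\theta$.
---

## 5 Conclusions and Discussions

For pairwise comparisons, the exact posterior is never more dispersed around the mean-field fit, in the majorization order, than the prior is around zero. This determines the worst-case error of the fitted scores up to $o(1)$. The fit can still rank items backwards, but it is always an adequate starting point for sampling the posterior in nearly linear time.

These are worst-case results. The data in Theorem 3 are constructed for the purpose, and the example in Theorem 2 uses quasi-polynomially many comparisons. We have not implemented Algorithm 1 or optimized its logarithmic factors. Theorem 1 holds for every prior variance, whereas Theorem 4 uses the unit variance in (1). We do not know whether almost linear time is possible with only a logarithmic dependence on the prior variance.

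## Appendix A Proofs

### A.1 Standard Facts and Proof of Lemma 1

Let $\nu$ be a density on $\mathbb R^d$ with $-\nabla^2\log\nu\succeq\alpha I$, where $\alpha>0$, and with mode $z^*$. We use the following facts.

- **(F1)** The covariance of $\nu$ is at most $I/\alpha$ (Brascamp and Lieb [1976]). Integration by parts gives $\mathbb E|z-z^*|^2\le d/\alpha$. If $d=1$, then $\Pr(|z-z^*|\ge s)\le e^{-\alpha s^2/2}$, by comparison with a half-normal density on each side of $z^*$.
- **(F2)** The Talagrand and logarithmic Sobolev inequalities hold (Bakry et al. [2014]):
$$\frac\alpha2\mathcal W_2^2(\nu',\nu)\le\mathrm{KL}(\nu'\|\nu)\le\frac1{2\alpha}\mathbb E_{\nu'}\big|\nabla\log(\nu'/\nu)\big|^2.$$
- **(F3)** If $A^s$ is the Euclidean $s$-neighbourhood of $A$, then $\Phi^{-1}(\nu(A^s))\ge\Phi^{-1}(\nu(A))+s\sqrt\alpha$ (Bakry and Ledoux [1996]).
- **(F4)** Convolving both $\nu'$ and $\nu$ with $\mathcal N(0,\eta I)$ divides $\mathrm{KL}(\nu'\|\nu)$ by at least $1+\alpha\eta$ (Chen et al. [2022a], proof of Theorem 3).

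*Proof of Lemma 1.* Differentiation gives
$$V''=R(x+R),\qquad V'''=-V''(x+R)+R(1-V'').$$
Here $x+R=\mathbb E[x-\xi_1\mid\xi_1<x]>0$ and $1-V''=\mathrm{Var}(\xi_1\mid\xi_1<x)>0$. Hence $0<V''<1$.

As $x\to-\infty$, we have $R=|x|+|x|^{-1}+O(|x|^{-3})$, so $V''\to1$ and $V'''\to0$. By continuity, $V''\ge c$ and $|V'''|\le CV''$ on $(-\infty,0]$.

For $x\ge0$ we have $R\le R(0)\le x+R$, which gives $|V'''|\le(x+3)V''$. This suffices for $x\le C\sqrt{\log(2T)}$. For larger $x$, the bound $V''\le2(x+1)\phi(x)$ gives $|V'''|\le1/T$. □

### A.2 Proof of Theorem 1 for Majorization

Let $\nu$ be the law of $u=\sqrt\lambda(\theta-\hat\theta)$. Subtract from each term of the potential its tangent at $\hat\theta$. The linear parts sum to zero because $\hat\theta$ is the mode. Hence
$$\nu(u)\propto\exp\Big(-\frac12|u|^2-\sum_tD_t(u_{i_t}-u_{j_t})\Big),$$
where each $D_t$ is convex and $D_t(0)=D_t'(0)=0$. In particular, $xD_t'(x)\ge0$.

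For $s>0$ define $F_s(u)=\mathbb E F(z)$, where $z=e^{-s}u+\sqrt{1-e^{-2s}}\,\xi$. This function is smooth with bounded derivatives, and $\partial_sF_s=\Delta F_s-u\cdot\nabla F_s$. We claim that
$$(u_i-u_j)(\partial_iF_s-\partial_jF_s)(u)\ge0. \tag{7}$$

The difference $z_i-z_j$ is independent of $z_i+z_j$ and the remaining coordinates. With these fixed, Schur-convexity makes $F(z)$ a nondecreasing function of $|z_i-z_j|$. Moving $u$ along $e_i-e_j$ changes only the mean of $z_i-z_j$. Finally, the absolute value of a Gaussian variable is stochastically increasing in the absolute value of its mean. This proves (7).

Integrating by parts under $\nu$ and using (7), we obtain
$$\frac d{ds}\mathbb E_\nu F_s=\mathbb E_\nu[\Delta F_s-u\cdot\nabla F_s]=\sum_t\mathbb E_\nu\big[D_t'(u_{i_t}-u_{j_t})\,(\partial_{i_t}F_s-\partial_{j_t}F_s)\big]\ge0.$$
As $s\to\infty$, $\mathbb E_\nu F_s\to\mathbb EF(\xi)$. As $s\to0$, $F_s\to F$ in $L^1$ of the Gaussian measure. Since $\nu$ has a bounded density with respect to that measure, $\mathbb E_\nu F_s\to\mathbb E_\nu F$. □

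### A.3 Proof of Theorem 2 for the Error of a Score

*Upper bound.* Apply Theorem 1 to truncations of the Schur-convex functions $\max_iu_i$ and $\max_i(-u_i)$, and pass to the limit. The expectations of these two functions bound $\mu_i-\hat\theta_i$ and $\hat\theta_i-\mu_i$, respectively.

*Lower bound.* Let $N$ be large, and set
$$b=\log^2N,\qquad \eta=2/\log N,\qquad k=\lceil1/\Phi(-b)\rceil.$$
Let item $1$ beat every other item $k$ times. The inequality $\phi(x)/\Phi(-x)\ge x$ gives $\Phi(-b-\eta)\le N^{-2}\Phi(-b)$ and $\Phi(-b+\eta)\ge N\Phi(-b)$. Therefore
$$\Phi(b+\eta)^k\ge1-2N^{-2},\qquad\Phi(b-\eta)^k\le e^{-N}. \tag{8}$$

At the mode, all losers have the same negative score, and $x=(\hat\theta_1-\hat\theta_2)/\sqrt2$ solves $x=NkR(x)/2$. If $x\ge b+\eta$, then $R(x)\le2\phi(b)N^{-2}$. Using $\phi(b)/\Phi(-b)\le b+1$, we would get $x\le2(b+1)/N$, a contradiction. Hence
$$\hat\theta_1\le\sqrt2(b+\eta). \tag{9}$$

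The posterior density of $\theta_1$ is $Z^{-1}\phi(s)g(s)^{N-1}$, where $g(s)=\mathbb E\big[\Phi((s-\xi_1)/\sqrt2)^k\big]$. By (8),
$$(1-2N^{-2})\,\Phi\big(s-\sqrt2(b+\eta)\big)\le g(s)\le\Phi\big(s-\sqrt2(b-\eta)\big)+e^{-N}.$$
For $s\ge\sqrt2b+\sqrt{2\log N}+1$, the lower bound gives $g(s)^{N-1}\ge1/2$. Thus $Z\ge e^{-2b^2}$.

Define $s_0$ by $(N-1)\Phi(\sqrt2(b-\eta)-s_0)=3b^2$. The Gaussian tail estimate gives
$$s_0=\sqrt2b+\sqrt{2\log N}-O\big(\log\log N/\sqrt{\log N}\big).$$
For $s\le s_0$, the upper bound on $g$ gives $g(s)^{N-1}\le2e^{-3b^2}$. Consequently
$$\mu_1\ge s_0-\mathbb E_p(s_0-\theta_1)_+\ge s_0-2e^{-b^2}(s_0+1).$$
Subtracting (9) completes the proof. □

### A.4 Proof of Theorem 3 for the Reversal

*Leaves.* A leaf of type $(k,k')$ is compared only with one other item, its hub. The hub wins $k$ times and loses $k'$ times. Given the hub's score $s$, the leaf's score $u$ has potential $u^2/2+J(s-u)$, where
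$$J(x)=kV(x/\sqrt2)+k'V(-x/\sqrt2).$$
Integrating the leaf out, or minimizing over it, adds to the hub's potential the function
$$A(s)=-\log\int e^{-u^2/2-J(s-u)}du\qquad\text{or}\qquad B(s)=\min_u\{u^2/2+J(s-u)\},$$
respectively. The derivative $A'(s)$ is the conditional mean of $u$, and $B'(s)$ is its conditional mode $\hat u$. Moreover,
$$A''=1-\mathrm{Var}(u\mid s),\qquad B''=\frac{J''(s-\hat u)}{1+J''(s-\hat u)}. \tag{10}$$
By (F1), both $A$ and $B$ are convex.

*A group with opposite effects.* Let $a_k$ and $b_k$ be the mean and mode of the density proportional to $\phi(u)\Phi(u/\sqrt2)^k$. We have $a_1=\sqrt{2/(3\pi)}>0.46$. The mode $b_1$ solves $b_1=R(b_1/\sqrt2)/\sqrt2$. Since $R(0.32)<0.64$, it follows that $0<b_1<0.32\sqrt2<0.46$. Thus $a_1/b_1>1$.

As $k\to\infty$, we have $b_k\to\infty$, while $|a_k-b_k|\le1$ by (F1). We can therefore choose $k_0$ with $a_{k_0}/b_{k_0}<a_1/b_1$, and then positive integers $n_1,n_2$ with
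$$a_{k_0}/a_1<n_1/n_2<b_{k_0}/b_1.$$
Let $G$ consist of $n_1$ leaves of type $(1,0)$ and $n_2$ leaves of type $(0,k_0)$. Its summed contributions satisfy
$$A_G'(0)=-n_1a_1+n_2a_{k_0}<0<-n_1b_1+n_2b_{k_0}=B_G'(0). \tag{11}$$

*Followers.* A follower is a leaf of type $(k,k)$. Its contributions $A_F$ and $B_F$ are even. Lemma 1 gives $J''\ge ck$. With $\beta=1/(1+ck)$, (10) and (F1) yield
$$1-\beta\le A_F'',\,B_F''\le1,\qquad\mathrm{Var}(u\mid s)\le\beta. \tag{12}$$

*The data.* Take $K$ hubs and compare consecutive hubs once, with arbitrary outcomes. Attach to hub $j$ a total of $Qn$ followers and $jn$ copies of $G$. Here $n$ is the largest integer for which at most $N$ items are used. Make the remaining items followers of hub $1$. Their number is bounded independently of $N$.

Call a pair *good* if it consists of followers of different hubs. The fraction of pairs that are not good is at most $1/K+2K(n_1+n_2)/Q+o(1)$. Choose $K$ and then $Q$ so that this is below $\varepsilon/2$ for large $N$.

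After the leaves are integrated out, the potential of the hub scores $x_1,\dots,x_K$ is $n\sum_j(QA_F+jA_G)(x_j)$, plus one of finitely many convex functions independent of $n$. For fixed $k$ and $n\to\infty$, strong convexity and (F1) show that hub $j$ converges in posterior probability to the root $s_j$ of $QA_F'+jA_G'$. Likewise, its fitted score converges to the root $\hat s_j$ of $QB_F'+jB_G'$.

By (11), $s_j>0$. Hence $A_G'(s_j)=-QA_F'(s_j)/j<0$, which implies $s_{j+1}>s_j$. The same argument with the signs reversed applies to $\hat s_j$. Therefore
$$0<s_1<\dots<s_K,\qquad 0>\hat s_1>\dots>\hat s_K.$$
The fitted score of a follower is the strictly increasing function $B_F'$ of its hub's fitted score. For large $n$, the mean-field ranking thus orders every good pair by decreasing hub index.

As $k\to\infty$, (12) shows that $s_j$ converges to the root of $Qs+jA_G'(s)$. These roots are also strictly increasing in $j$, by the same argument. Furthermore, given its hub's score $s$, a follower has mean within $\beta|s|$ of $s$ and variance at most $\beta$.

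Choose $k$ large and then $n$ large. Each good pair is then ordered by increasing hub index with posterior probability at least $1-\varepsilon/2$. The mean-field ranking has expected $\tau$ at most $\varepsilon$, and ranking by hub index has expected $\tau$ at least $1-\varepsilon$. Finally, $T\le(2k+k_0+1)N$. □

### A.5 Proof of Lemma 3 for the Modified Posterior

*Curvature.* Put $a_t=\omega_t/2-1/T\in[-1,7/6]$. By (4), $(q_t+\rho_t)''\ge a_t$. Differentiate (5) twice and apply (F1) to its normalized integrand. This gives
$$\frac1{\sigma^2}\ge(-\log\Psi_t)''=\frac1{\sigma^2}-\frac{\mathrm{Var}(z\mid x)}{\sigma^4}\ge\frac{a_t}{1+\sigma^2a_t}\ge\frac{\omega_t}3-\frac2T.$$
The Hessian bounds follow because $\sum_td_td_t^\top\preceq TI$ and $\lambda\ge3$.

*Agreement on a box.* Write $B(s)=\{\theta:\|\theta-m\|_\infty\le s\}$. By (2),
$$p_y(B(2r))\ge1-2n^{-5}. \tag{13}$$
Let $\theta\in B(3r)$ and $x=d_t^\top\theta$. The negative logarithms of the integrands in (3) and (5) have second derivative at least $3/(4\sigma^2)$. At $z_t$, their derivatives have absolute value at most $(1+3\sqrt2)r/\sigma^2\le6r/\sigma^2$. Both modes are therefore within $8r=h/2$ of $z_t$.

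The two integrands coincide on $[z_t-h,z_t+h]$. By (F1), each has at most a fraction $\exp(-3h^2/(32\sigma^2))=n^{-6}$ of its mass outside this interval. Hence the unnormalized densities of $\tilde p$ and $p_y$ agree on $B(3r)$ within a factor $e^{\pm2n^{-5}}$.

*Mass outside the box.* This agreement and (13) imply
$$\tilde p(B(3r))/\tilde p(B(2r))<3/2.$$
The box $B(3r)$ contains the Euclidean $r$-neighbourhood of $B(2r)$. Put $a=\Phi^{-1}(\tilde p(B(2r)))$. Then (F3), with $\alpha=\lambda/3$, gives $\tilde p(B(3r))\ge\Phi(a+2\sqrt\ell)$.

If $a\le0$, log-concavity of $\Phi$ would make the ratio above at least $\Phi(1)/\Phi(0)>3/2$. So $a>0$, and $\tilde p(B(3r))\ge1-n^{-2}$. Together with (13) and the agreement on $B(3r)$, this proves the total variation bound. □

### A.6 Proof of Lemma 4 for the Contraction of a Sweep

The density $\gamma_{t,x}$ has variance $s^2\le\sigma^2$, and its mean is affine in $x$ with slope $s^2/\sigma^2$. Hence
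$$\mathrm{KL}(\gamma_{t,x}\|\gamma_{t,x'})\le(x-x')^2/(2\sigma^2).$$
For nonnegative functions $f,f'$ with integrals $Z,Z'$, we have
$$Z\,\mathrm{KL}(f/Z\,\|\,f'/Z')\le\int\big(f\log(f/f')-f+f'\big),$$
and the integrand on the right is nonnegative. Apply this to (6). The atom contributes nothing, $g_t\le2\alpha_t$, and $Z\ge1/2$. Thus
$$\mathrm{KL}(P_{t,x}\|P_{t,x'})\le\omega_t(x-x')^2/(3\sigma^2).$$
Writing $P_\theta$ for the conditional law of $\zeta$ and summing over $t$, we get
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{(\theta-\theta')^\top H(\theta-\theta')}{3\sigma^2}. \tag{14}$$

Let $K=\mathrm{KL}(\nu\|\tilde p)$, which we may assume is finite. Let $K_v$ be the divergence between the corresponding laws of $v$. Let $k(v)$ be the divergence between the two conditional laws of $\theta$ given $v$. The chain rule gives $K=K_v+\mathbb E_\nu k(v)$.

The potential of $\tilde p(\cdot\mid v)$ has Hessian at least $2H/\sigma^2$. By (F2), the two conditional laws have a coupling with
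$$\mathbb E(\theta-\theta')^\top H(\theta-\theta')\le\sigma^2k(v).$$
By (14) and joint convexity of the divergence, the two conditional laws of $\zeta$ given $v$ have divergence at most $k(v)/3$. The chain rule and data processing now give
$$\mathrm{KL}(\nu'\|\tilde p)\le K_v+\tfrac13(K-K_v).$$
Finally, apply (F4) in the coordinates $H^{1/2}\theta$, with $\alpha=1/3$ and $\eta=\sigma^2/2$. It gives $K_v\le K/(1+\sigma^2/6)$. The claim follows since $\frac23\cdot\frac{\sigma^2}{6+\sigma^2}\ge\frac{\sigma^2}{10}$. □

### A.7 Proof of Theorem 4 for the Sampler

First consider the ideal chain, which draws $\theta$ exactly from $p_y$ in each round. It leaves $p$ invariant. Since $I\preceq\nabla^2U\preceq(1+T)I$, (F2) bounds its initial divergence from $p$ by $n^{O(1)}$. By (F4) and data processing, each round divides the divergence by at least $1+1/\kappa$. By Pinsker's inequality, the output is within $n^{-2}$ of $p$ in total variation.

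Except with probability $O(n^{-4})$, the initial point is within $1+4\sqrt\ell$ of $\hat\theta$ in the supremum norm. By Gaussian tails and (2), each round satisfies
$$\|y-\theta_{\rm old}\|_\infty\le1/2,\qquad \|\theta_{\rm new}-M_\kappa(y)\|_\infty\le1/2,$$
except with probability $O(n^{-4})$. By Lemma 2, such a round increases the distance from $\hat\theta$ by at most $1$. Therefore, for $D=C\ell^3$, every $y$ satisfies $\|y-\theta^\circ\|_\infty\le D-1$ except with probability $O(n^{-3})$.

We stop Algorithm 1 and return $\theta^\circ$ if this condition fails. Lemma 2 then applies in every round that is executed.

By Lemma 3, (13) and (F1), the mode of $\tilde p$ is within $O(\sqrt N)$ of $m$. The Hessian bounds and (F2) give $\mathrm{KL}(\mathcal N(m,I)\|\tilde p)\le n^{O(1)}$. By Lemmas 3 and 4, the sweeps produce a law within $O(n^{-2})$ of $p_y$. Appendix B.2 implements each sweep in expected time $(N+T)\ell^{O(1)}$, with additional error $O(n^{-3})$.

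There are $O(\ell^3)$ rounds, each with $O(\ell^3)$ sweeps. Coupling with the ideal chain round by round bounds the total error by $O(\ell^3n^{-2})\le\varepsilon$. □

## Appendix B Computational Details

Every matrix that we invert has the form
$$Q=k_0I+\sum_tk_td_td_t^\top,\qquad k_0\ge1,\quad k_t\ge0,\quad \|Q\|\le n^{O(1)}. \tag{15}$$
Such a matrix is symmetric and diagonally dominant. By Spielman and Teng [2014], a system $Qx=b$ can be solved to relative error $\delta$ in the $Q$-norm in expected time $(N+T)\log^{O(1)}(N+T)\log(1/\delta)$.

### B.1 Proof of Lemma 2 for Locating the Box

In this proof $\kappa$ varies. Subtract the optimality equations for $M_\kappa(y)$ and $M_\kappa(y')$ at a coordinate $i$ where their difference $u$ is largest. Since $V'$ is increasing, every comparison contributes a nonnegative term. Hence $(1+\kappa)u_i\le\kappa(y_i-y_i')$.

By symmetry, $M_\kappa$ is nonexpansive in the supremum norm. As $M_\kappa(\hat\theta)=\hat\theta$, the first claim follows. Also, $\|M_\kappa(y)-y\|_\infty\le2D$ for every $\kappa$.

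For $\kappa<\kappa'$, the point $\theta=M_\kappa(y)$ equals $M_{\kappa'}(y')$, where $y'=\theta+(\kappa/\kappa')(y-\theta)$. Consequently
$$\|M_\kappa(y)-M_{\kappa'}(y)\|_\infty\le2D(1-\kappa/\kappa').$$
Moreover, $|M_\kappa(y)-y|\le|\nabla U(y)|/\kappa\le(1+T)\sqrt ND/\kappa$.

Assume $D\ge1$. Start with $m=y$ and a value $\kappa=n^{O(1)}$ for which the last bound is at most $r$. Decrease $\kappa$ to its required value by factors no smaller than $1-r/(2D)$. This takes $\ell^{O(1)}$ stages. At each stage, the new minimizer is within $2r$ of the current approximation $m$.

To update $m$, keep the $t$-th function $V$ on the interval $d_t^\top m\pm1/L$, and extend it as a $C^2$ function with constant second derivative on either side. The minimizer is unchanged because $2\sqrt2r\le1/L$. By Lemma 1, the modified Hessian lies everywhere between $Q/(2e)$ and $eQ$, where
$$Q=(1+\kappa)I+\sum_t\big(V''(d_t^\top m)+1/T\big)d_td_t^\top.$$
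Gradient descent preconditioned by $Q$ therefore restores accuracy $r$ in $O(\ell)$ steps. Each step is one solve of inverse-polynomial accuracy. □

### B.2 Implementation of a Sweep

To draw $\zeta_t$, first draw $z$ from the density proportional to $\gamma_{t,x}e^{-\rho_t}$ by rejection. By (4), the acceptance probability is at least $1/3$. Return $*$ with probability $(1-\alpha_t)e^{\rho_t(z)}$, and return $z$ otherwise.

The conditional law of $\theta$ depends on $v$ only through $Hv$. We draw this vector directly as
$$H\theta+\frac\sigma{\sqrt2}\Big(\sqrt\lambda\,\xi+\sum_t\sqrt{\omega_t}\,\xi'_td_t\Big).$$
The conditional law is $\mathcal N(Q^{-1}b,Q^{-1})$, with $Q$ of the form (15) and $b$ computable in linear time. Using fresh Gaussians, an exact draw is
$$Q^{-1}\Big(b+\sqrt{k_0}\,\xi+\sum_t\sqrt{k_t}\,\xi_t'd_t\Big).$$

Solve this system to Euclidean error $\delta^2$ and add independent $\mathcal N(0,\delta^2I)$ noise. Given the added noise, the solver error changes the law by at most $\delta$ in total variation. By Pinsker's inequality, the noise itself changes it by at most $\delta^2\sqrt N\|Q\|$. So $\delta=n^{-C}$ suffices.

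It remains to bound the right-hand sides, since the solver's guarantee is relative. We have $|\hat\theta|^2\le2U(0)\le2T$, so $m$, the $z_t$ and the coefficients of the $q_t$ are polynomially bounded. Along exact sweeps, the divergence from $\tilde p$ stays below $n^{O(1)}$, so (F2) gives $\mathbb E|\theta|^2\le n^{O(1)}$. The continuous part of $P_{t,x}$ has density at most $2\gamma_{t,x}$. Each right-hand side thus has second moment $n^{O(1)}$.

By Markov's inequality, its norm exceeds $n^C$ with probability at most $n^{-3}$, and we stop in that case. Otherwise inverse-polynomial relative accuracy is enough.

### B.3 Proof of Proposition 1 for Computing the Fit

Chen et al. [2022b] treat convex flow costs through barrier functions. To avoid checking barrier conditions, we reduce directly to linear costs by piecewise-linear approximation, in the spirit of Hochbaum and Shanthikumar [1990].

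Add a ground vertex with score zero, joined to every item. Then $U$ is a sum of $E=N+T$ edge functions $f_e$ of score differences, with $0\le f_e''\le1$. Start at $\theta=0$, where the gap $\Gamma=U(\theta)-U(\hat\theta)$ is at most $T$.

Let $x_e$ be the current differences, and put $g_e(z)=f_e(x_e+z)-f_e(x_e)$ and $\delta=1/(100E^2)$. Let $\bar g_e$ interpolate $g_e$ linearly at the points $0,\pm\delta,\pm2\delta,\pm4\delta,\dots,\pm S$, where $S\in[E,2E)$. Set $\bar g_e=+\infty$ outside $[-S,S]$. Then
$$g_e(z)\le\bar g_e(z)\le\tfrac12g_e(2z)+\delta^2\qquad(|z|\le S). \tag{16}$$
The first inequality is convexity. For the second, suppose that $z$ lies between consecutive positive knots $s$ and $2s$. Monotonicity of secant slopes gives
$$\frac{\bar g_e(z)}z\le\frac{g_e(2s)}{2s}\le\frac{g_e(2z)}{2z}.$$
Negative $z$ is symmetric. For $|z|\le\delta$, the interpolation error is at most $\delta^2$, and $g_e(z)\le g_e(2z)/2$.

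Round the slopes of $\bar g_e$ down to multiples of $\delta$, keeping the value zero at zero. This preserves convexity and changes each function by at most $2E\delta$. Minimize the sum of the rounded functions exactly over score increments, and add the minimizer to $\theta$.

The increment $(\hat\theta-\theta)/2$ is feasible, because $|\hat\theta-\theta|^2\le2\Gamma\le2T$. By (16), the new gap is at most
$$\Gamma/2+E\delta^2+4E^2\delta\le\Gamma/2+1/20.$$
So $\Gamma\le T$ is maintained, and $O(\log E)$ rounds give $\Gamma\le1/2$. Strong convexity then gives $|\theta-\hat\theta|\le1$.

Each round is the linear programming dual of a minimum-cost flow problem with $O(E\log E)$ arcs (Ahuja et al. [2003]). Knots give the costs, slope increments give the capacities, and linear terms give the demands. After scaling by $1/\delta$, these are integers of size $E^{O(1)}$. The constraints $|z|\le S$ give uncapacitated arcs of positive cost. An optimal flow puts at most the sum of the finite capacities and absolute demands on such an arc, so these arcs can be capped at $E^{O(1)}$.

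With polynomially bounded integer data, an exact minimum-cost flow can be found in time $E^{1+o(1)}$ (van den Brand et al. [2023], Theorem 1.1). An optimal dual solution consists of shortest-path distances in the residual graph of the uncapped problem. That graph has no negative cycle, so the distances can be found in nearly linear expected time (Bernstein et al. [2022]). □

## References

Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models. arXiv:2612.45195, 2027.

R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 49, 2003.

J. H. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association*, 88, 1993.

A. Armagan and R. L. Zaretzki. A note on mean-field variational approximations in Bayesian probit models. *Computational Statistics & Data Analysis*, 55, 2011.

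F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343, 2025.

Author One, Author Two, and Author Three. Conjugate Bayesian online ranking for Thurstone-Mosteller model via unified skew-normal distributions. Manuscript.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

D. Bakry and M. Ledoux. Lévy-Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

A. D. Barbour. Stein's method for diffusion approximations. *Probability Theory and Related Fields*, 84, 1990.

P. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*. Dekker, 1991.

A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. In *FOCS*, 2022.

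J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. arXiv:2309.16629, 2023.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *Journal of Functional Analysis*, 22, 1976.

F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905, 2026.

Y. Chen, S. Chewi, A. Salim, and A. Wibisono. Improved analysis for a proximal algorithm for sampling. arXiv:2202.06386, 2022a.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *FOCS*, 2022b.

M. B. Cohen, A. Mądry, D. Tsipras, and A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In *FOCS*, 2017.

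D. Durante. Conjugate Bayes for probit regression via unified skew-normal distributions. *Biometrika*, 106, 2019.

J. Fageot, S. Farhadkhani, L. N. Hoang, and O. Villemaud. Generalized Bradley-Terry models for score estimation from paired comparisons. arXiv:2308.08644, 2023.

A. Fasano, D. Durante, and G. Zanella. Scalable and accurate variational Bayes for high-dimensional binary regression models. *Biometrika*, 109, 2022.

G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130, 2004.

D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37, 1990.

A. Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv preprint, 2023.

H. Lee and K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv preprint, 2024.

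Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

D. Maclaurin and R. P. Adams. Firefly Monte Carlo: exact MCMC with subsets of data. In *UAI*, 2014.

A. W. Marshall and I. Olkin. Majorization in multivariate distributions. *Annals of Statistics*, 2, 1974.

OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

G. Papandreou and A. L. Yuille. Gaussian sampling by local perturbations. In *NIPS*, 2010.

D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35, 2014.

Y. Yang and C. Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
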